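# Regularized Adaptive Basis Layers Learn Quadrature Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The Basis Layer of Yao, Mueller and Wang (2021) learns basis functions for functional data under an orthogonality penalty and a normalized sparsity penalty. We ask which functions minimize this objective as the observation grid is refined. For Gaussian inputs measured with error at $J$ points, and a response with any number of indices, we find the exact asymptotics of the population optimum. With fixed penalties, each useful basis has effective support size of order $J^{1/3}$. Orthogonality disappears from the limit, and the bases are selected by a variational problem with exponent $2/3$. For one index and periodic Matérn inputs, we also determine the shape of the minimizer. It is a comb of equally spaced spikes with an explicit spacing, so the layer learns a coarser rectangle rule. For smooth positive signals this happens whenever the input smoothness exceeds $1/4$. The threshold is sharp: below it, the normalized basis collapses to two spikes of opposite sign.

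## 1 Introduction

A neural network can take a curve $X(t)$ as input once the curve is reduced to a few scores $\langle\beta_i,X\rangle$. In the AdaFNN architecture of Yao et al. (2021), each basis function $\beta_i$ is a small network, trained jointly with the predictor that follows it. Two regularizers are meant to make the bases interpretable. One penalizes the cosines between them, and the other penalizes their $L_1$ norms after normalization. The theory in that paper covers approximation and generalization without these penalties, and notes that individual bases are not identifiable.

This leaves a natural question. *Which basis functions does the regularized objective select, and what do they look like?*

The answer depends on the numerical integration inside the layer. Suppose that a basis is concentrated on $N$ of the $J$ grid points, with its local averages unchanged. Its score on a continuous curve hardly moves, while its normalized $L_1$ norm falls to about $\sqrt{N/J}$. The main cost is measurement error, whose variance in the score rises to order $1/N$. Balancing the two suggests $N\asymp J^{1/3}$, but does not say how the mass should be arranged.

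We make two contributions. First, we prove this scaling with its exact constant, for a general nonlinear link and a wide range of penalty strengths, and characterize the selected bases (Theorems 1 and 2). Second, for one index we find the arrangement (Theorems 3 and 4). The minimizer ranges over all of $\mathbb R^J$, yet its mass gathers on isolated grid points whose spacing is the same where the signal is weak as where it is strong. The gaps in such a basis are therefore no evidence that those parts of the curve are irrelevant.

## 2 Related Work

### 2.1 Domain Selection

James et al. (2009) and Zhou et al. (2013) locate the zero regions of a coefficient function in functional linear regression. Zhu et al. (2026) study region selection for a deep functional model, using sparsity of spline coefficients.

**Limitations.** These results concern coefficients in a prescribed basis. They do not cover freely learned, normalized bases.

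### 2.2 Ratios of Norms

The ratio $\ell_1/\ell_2$ is a standard measure of sparsity (Hoyer, 2004; Lopes, 2013). Conditions for local optimality and exact recovery were developed by Yin et al. (2014), Rahimi et al. (2019) and Xu et al. (2021). Yu and Huang (2026) consider more general ratios. For the ordinary lasso, Duval and Peyré (2015) analyze the limit of fine grids.

**Limitations.** The recovery results assume a sparse or nearly sparse target, and the fine-grid theory is convex. Here the target is dense on an interval, neighboring covariates become perfectly correlated apart from their errors, and the objective is nonconvex. We know of no earlier description of global $\ell_1/\ell_2$ minimizers in this regime.

### 2.3 Periodic Minimizers

Competing energies can select periodic fine structure (Müller, 1993). Cohn and Kumar (2007) proved that equally spaced points on the line minimize a large class of pair energies, using auxiliary functions with sign conditions in space and frequency. Borodachov et al. (2024) apply this method to spherical codes with prescribed weights. We borrow the method. In our problem the number of points, their weights and their signs are all unknown, and the background varies.

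## 3 Methodology

Let the domain be $[0,1]$ or the circle $\mathbb R/\mathbb Z$, with distance $|s-t|$ and grid $t_j=j/J$, $1\le j\le J$. We observe
$$Z_j=X(t_j)+\sigma\eta_j,\qquad Y=h(U)+\eta_0,\qquad U=\int\gamma(t)X(t)\,dt\in\mathbb R^q .$$
Here $\sigma>0$, the errors $\eta_1,\dots,\eta_J$ are standard normal, and $\eta_0$ is centered with finite variance. All errors and $X$ are independent. For a finite signed measure $\mu$, put $\|\mu\|_K^2=\mathbb E(\int X\,d\mu)^2$. A function $f$ is identified with the measure $f\,dt$.

Under the rectangle rule, a basis $\beta$ has weights $w(j)=\beta(t_j)/J$ and score $w\cdot Z$. We identify $w$ with $\sum_j w(j)\delta_{t_j}$, and write $|w|_1,|w|_2$ for its vector norms.

As in Theorem 1 of Yao et al., the networks have sufficient capacity. Thus each of the $d$ nodes may use any nonzero $w_i\in\mathbb R^J$, for which $J$ ReLU units suffice. Optimizing the subsequent network under squared loss leaves the excess risk
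$$R=\mathbb E\operatorname{Var}\big(h(U)\mid w_1\cdot Z,\dots,w_d\cdot Z\big).$$

### 3.1 Regularization

An unnormalized $L_1$ penalty can be removed by rescaling. Yao et al. normalize each basis (their supplement, Section 3.1). We take this to mean unit discrete $L_2$ norm, the reading under which their cosine penalty needs no further normalization. The discrete $L_1$ norm is then $\sqrt{N(w)/J}$, where
$$N(w)=|w|_1^2/|w|_2^2$$
is the effective support size. Absorbing constants depending on $d$ into the penalties, the objective is
$$F_J=R+\lambda_1\sum_{i\ne i'}\frac{|w_i\cdot w_{i'}|}{|w_i|_2|w_{i'}|_2}+\lambda_2\sum_{i=1}^d\sqrt{N(w_i)/J}.$$
We allow $\lambda_2>0$ to depend on $J$, and set $m=(\sqrt J/\lambda_2)^{2/3}$.

## 4 Theoretical Analysis

All limits are as $J\to\infty$. We assume the following throughout.

**(A1)** $X$ is a centered Gaussian process with $\mathbb E(X(s)-X(t))^2\le C|s-t|^{2H}$ for some $0<H\le1/2$, and $\|\mu\|_K>0$ whenever $\mu\ne0$.

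**(A2)** The components of $\gamma$ are linearly independent in $L_2$. The link $h$ is $C^1$ with polynomially bounded gradient, and $M=\mathbb E[\nabla h(U)\nabla h(U)^\top]$ is positive definite.

**(A3)** The values $d\ge q$ and $\lambda_1>0$ are fixed, $m\to\infty$, and $m=o(J^{2H})$.

A fixed $\lambda_2$ is allowed when $H>1/6$. For $H=1/2$, which includes smoother processes, (A3) allows the whole range $J^{-1}\ll\lambda_2\ll J^{1/2}$.

A *factorization* is a representation $M^{1/2}\gamma=\sum_{i=1}^d a_ib_i$ with unit vectors $a_i\in\mathbb R^q$ and scalar functions $b_i\in L_1$. Define
$$\Phi=\inf\sum_{i=1}^d\|b_i\|_1^{2/3},$$
where the infimum is over all factorizations.

**Theorem 1 (Limit of the regularized objective).** *The infimum $\Phi$ is attained, $F_J$ has a minimizer for large $J$, and*
$$m\min F_J\to3(\sigma/2)^{2/3}\Phi .$$
*Consider any bases with $F_J=\min F_J+o(1/m)$. Then $mR\to(\sigma/2)^{2/3}\Phi$. Every subsequence has a further subsequence along which, for some optimal factorization and some scalars $\theta_i=\theta_{i,J}\ge0$,*
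$$\theta_iw_i\to b_i\ \text{weakly as measures},\qquad|\theta_iw_i|_1\to\|b_i\|_1,\qquad\frac{N(w_i)}m\to\big(2\sigma^2\|b_i\|_1^2\big)^{2/3}.$$

*Remark 1.* The normalized bases tend to zero in $L_1$, although prediction is consistent. For fixed $\lambda_2$, the excess risk has order $J^{-1/3}$, compared with $O(J^{-2H})$ for an unpenalized layer using cell averages of $\gamma$.

*Remark 2.* The limit involves neither $\lambda_1$ nor any orthogonality constraint, because spikes of different nodes can be interleaved. Yet $\lambda_1>0$ is needed. If $\lambda_1=0$ and $d>q$, let $q$ nodes compute $\mathbb E[U\mid Z]$ and let the others equal $\delta_{t_1}$. Adding a large multiple of $\delta_{t_1}$ to the first $q$ nodes sends every $N(w_i)$ to its minimum value $1$ without losing information.

**Theorem 2 (Identification of the bases).** *In every optimal factorization, each $b_i$ vanishes almost everywhere on $\{\gamma=0\}$. Suppose also that $\gamma_1,\dots,\gamma_q$ are nonzero on disjoint sets and $M$ is diagonal. Then, up to order and sign, the $b_i$ are $\sqrt{M_{11}}\gamma_1,\dots,\sqrt{M_{qq}}\gamma_q$ and $d-q$ zeros.*

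Next we describe the minimizers themselves. Let $q=d=1$, and let $X$ be the Matérn process of smoothness $\alpha>0$ on the circle. Its covariance $K(s-t)$ has Fourier coefficients
$$\hat K(k)=(\kappa^2+4\pi^2k^2)^{-r},\qquad r=\alpha+\tfrac12,\quad\kappa>0 .$$
We take $H=\min(\alpha,1/2)$. The case $\alpha=1/2$ is the periodic Ornstein–Uhlenbeck process.

Let $w$ be any global minimizer of $F_J$, scaled so that $\mathbb E[U\mid w\cdot Z]=w\cdot Z$. The proof of Theorem 1 uses this scaling, up to the factor $\pm\sqrt M$. It gives $w\to\gamma$ weakly, $|w|_1\to\|\gamma\|_1$, and
$$\ell:=\frac{|w|_2^2}{\|\gamma\|_2^2}\sim\frac1{\|\gamma\|_2^2}\left(\frac{\lambda_2\|\gamma\|_1}{2\sigma^2M}\right)^{2/3}J^{-1/3}.\tag{1}$$

**Theorem 3 (The learned basis is a comb).** *Assume that either*

*(i) $\alpha>1/4$, and $\gamma$ is positive and $C^\infty$; or*

*(ii) $\alpha=1/2$, and $\gamma$ is bounded and $C^\infty$ outside a finite set.*

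*Then there is a set $T$ of grid points, at mutual distances at least $(1-o(1))\ell$, such that*
$$w=\ell\sum_{t\in T}\gamma(t)\delta_t+w^{\rm rem},\qquad|w^{\rm rem}|_1=o(|w|_1),\quad|w^{\rm rem}|_2=o(|w|_2).$$
*On every closed arc $I$ on which $\gamma$ is continuous and nonzero, $\ell\,\#(T\cap I)\to|I|$. Consequently, all but a vanishing fraction of the gaps in $I$ have length $(1+o(1))\ell$.*

*Remark 3.* Case (ii) allows jumps, sign changes and zero regions. Uniform spacing is not the classical optimum for integrating $\gamma X$. For a fixed number of exact observations of a Brownian-type process, the best design has density proportional to $|\gamma|^{2/3}$ (Sacks and Ylvisaker, 1966).

**Theorem 4 (Sharpness of the threshold).** *Assume that $\alpha<1/4$ and that $\gamma$ is positive and $C^\infty$. Then there are grid points $t^+\ne t^-$ with $|t^+-t^-|=o(\ell)$ and*
$$\left|\frac w{|w|_2}-\frac{\delta_{t^+}-\delta_{t^-}}{\sqrt2}\right|_2\to0 .$$

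*Remark 4.* These two spikes contribute variance $O(\ell)$ to the score. The signal is carried by a remainder that is invisible in the normalized $L_2$ norm.

The proofs are in the Supplementary Materials.

## 5 Examples

The first two examples take their signals from the simulations of Yao et al., with Gaussian inputs in place of theirs. All three are analytic.

**Case 1 (oscillating signal).** Let $\gamma(t)=\sqrt2\cos4\pi t$, $h(u)=u^2$ and $\alpha=1/2$. The optimal basis is a comb with a cosine envelope and spacing
$$\ell\sim\frac12\left(\frac{\lambda_2(\kappa^2+16\pi^2)}{\pi\sigma^2}\right)^{2/3}J^{-1/3}.$$

**Case 2 (two regions).** In their Cases 4 and 5, the two signals are nonzero on disjoint sets and $h(u)=u_1^2+u_2$. Thus $M$ is diagonal. For every input satisfying (A1) and every $d\ge2$, two nodes recover the two signals separately in the weak limit, up to scale.

**Case 3 (nearly parallel limits).** Let $q=d=2$. Take nonzero $g_1,g_2\in L_2$ with disjoint supports, and put $\gamma_i=g_i+n^{3/4}1_{[0,1/n]}$. The link $h(u)=u_1+u_2^2/(2\sqrt{\operatorname{Var}U_2})$ gives $M=I$. As $n\to\infty$, $\gamma_i\to g_i$ in $L_1$. By Theorem 2 and the compactness argument in Section A, every optimal matrix $(a_1,a_2)$ approaches the signed permutations. The common bump therefore dominates both $b_i$ in $L_2$. Their absolute cosine tends to $1$, however large $\lambda_1$ is.

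## 6 Conclusion

The regularizers of AdaFNN select bases through the $2/3$-power problem $\Phi$, but the learned functions approach those bases only weakly. In the settings of Theorem 3, the sparsity penalty selects a uniform subgrid. This suggests averaging a learned basis locally before interpreting it.

Our results concern global minimizers of the population objective. They do not assert that gradient descent finds them. For $\alpha=1/4$, for signals with zeros when $\alpha\ne1/2$, and for several nodes, Theorem 1 applies but the fine structure remains open.

# Supplementary Materials

## A Proof of Theorem 1

Write $c_i=w_i\cdot Z$, $\Sigma=\operatorname{Cov}(U)$, $S=\operatorname{Cov}(U\mid c)$ and $g=M^{1/2}\gamma$. By joint Gaussianity, $S$ is deterministic.

**Lemma A.1.** *We have $R=\Psi(S)$ for a continuous function $\Psi$ on $\{0\preceq S\preceq\Sigma\}$ that does not depend on $J$. Moreover, $\Psi(S)\le\operatorname{tr}(MS)$. If $\Psi(S)\to0$, then $S\to0$ and $\Psi(S)=(1-o(1))\operatorname{tr}(MS)$.*

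*Proof.* Let $\xi,\xi'$ be independent standard normal vectors, and put $V=(\Sigma-S)^{1/2}\xi'+S^{1/2}\xi$. Then $R=\Psi(S):=\mathbb E\operatorname{Var}(h(V)\mid\xi')$. This is continuous by dominated convergence, and the Gaussian Poincaré inequality gives the upper bound.

If $\Psi(S)=0$, then $S^{1/2}\nabla h(V)=0$ almost surely, so $\operatorname{tr}(MS)=0$ and $S=0$. By compactness, $\Psi(S)\to0$ forces $S\to0$. Finally, Bessel's inequality and Gaussian integration by parts give
$$\Psi(S)\ge\mathbb E\big|\mathbb E[\xi h(V)\mid\xi']\big|^2=\operatorname{tr}(M_SS),$$
where $M_S$ is the second moment matrix of $\mathbb E[\nabla h(V)\mid\xi']$. As $S\to0$, $M_S\to M\succ0$. ∎

We also use the elementary identity
$$\inf_{x>0}\Big(\frac{\sigma^2A^2}x+\sqrt x\Big)=3(\sigma A/2)^{2/3}\qquad(A\ge0).\tag{2}$$
The infimum is approached only as $x\to x(A):=(2\sigma^2A^2)^{2/3}$, where the first term contributes one third of it.

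**Upper bound.** It suffices to treat factorizations with $b_i\in L_2$. Indeed, the matrix $\mathsf A=(a_1,\dots,a_d)$ has rank $q$. With $\mathsf A^+$ its pseudoinverse, the functions $\mathsf A^+g+(I-\mathsf A^+\mathsf A)b\,1_{\{|b|\le n\}}$ give square-integrable factorizations converging to $b$ in $L_1$.

Reserve for node $i$ the grid indices congruent to $i$ modulo $d$. The cosine penalty is then zero. If $b_i=0$, use a single spike, at cost $m^{-3/2}$.

Otherwise let $A=\|b_i\|_1$ and $N=\lceil mx(A)\rceil$, and use stratified sampling (Haber, 1966). Let $Q$ be the quantile function of $|b_i|/A$. Draw independent $u_n$ uniformly from $((n-1)/N,n/N)$, and set
$$\mu=\frac AN\sum_{n=1}^N\operatorname{sign}b_i(Q(u_n))\,\delta_{Q(u_n)}.$$
The map $f(u)=\operatorname{sign}b_i(Q(u))X(Q(u))$ is bounded and measurable, with values in $L_2(\mathbb P)$. If $f_N$ is its piecewise average over the $N$ strata, then
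$$\mathbb E\|\mu-b_i\|_K^2=\frac{A^2}N\int_0^1\|f-f_N\|^2\,du=o(1/m).$$

Obtain $w_i$ by moving each atom to the nearest reserved grid point. This changes $\mu$ by $O(J^{-H})=o(m^{-1/2})$ in $\|\cdot\|_K$. Let $\pi_j$ be the mass under $|b_i|/A$ of the points moved to $t_j$. By Cauchy–Schwarz, $\sum_j\pi_j^2=O(1/J)$. The expected number of colliding pairs is therefore at most $N^2\sum_j\pi_j^2=o(N)$. By Markov's inequality, some realization satisfies
$$\|w_i-b_i\|_K^2=o(1/m),\qquad|w_i|_2^2=(1+o(1))A^2/N,\qquad|w_i|_1\le A .$$

Predict $M^{1/2}U$ by $\sum_{b_i\ne0}a_ic_i$. Since the supports are disjoint, Lemma A.1 gives $R\le\sigma^2\sum_{b_i\ne0}|w_i|_2^2+o(1/m)$. Applying (2) and minimizing over factorizations yields $\limsup m\inf F_J\le3(\sigma/2)^{2/3}\Phi$.

In particular, $\inf F_J\to0$. For large $J$, we may therefore restrict to unit vectors whose pairwise absolute cosines are at most $1/(2d)$. On this compact set $\operatorname{Cov}(c)$ is invertible and $F_J$ is continuous, so a minimizer exists.

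**Lower bound.** Suppose that $mF_J$ is bounded. Write
$$\mathbb E[M^{1/2}U\mid c]=\sum_i\theta_ia_{i,J}c_i,\qquad|a_{i,J}|_2=1,\quad\theta_i\ge0,$$
and put $v_i=\theta_iw_i$ and $x_i=N(w_i)/m$. With squared norms summed over components,
$$\operatorname{tr}(MS)=\Big\|g-\sum_ia_{i,J}v_i\Big\|_K^2+\sigma^2\sum_{i,i'}(a_{i,J}\cdot a_{i',J})(v_i\cdot v_{i'}).$$
All cosines tend to zero, so the last sum is $(1+o(1))\sum_i|v_i|_2^2$. Lemma A.1 gives
$$mF_J\ge(1-o(1))\bigg\{m\Big\|g-\sum_ia_{i,J}v_i\Big\|_K^2+\sum_i\Big(\frac{\sigma^2|v_i|_1^2}{x_i}+\sqrt{x_i}\Big)\bigg\}.\tag{3}$$

By (2), the $|v_i|_1$ are bounded. Along a subsequence, $a_{i,J}\to a_i$, $v_i\to\mu_i$ weakly, and $|v_i|_1\to A_i$. The covariance is continuous, so $\|\cdot\|_K$ is continuous along bounded weakly convergent sequences. Hence (3) and (A1) give $g=\sum_ia_i\mu_i$. The absolutely continuous parts $b_i$ of the $\mu_i$ then form a factorization with $\|b_i\|_1\le A_i$. Thus
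$$\liminf mF_J\ge3(\sigma/2)^{2/3}\sum_iA_i^{2/3}\ge3(\sigma/2)^{2/3}\Phi .$$

For the near-minimizers in the theorem, the upper bound forces equality throughout. So the factorization is optimal, $A_i=\|b_i\|_1$, and $x_i\to x(A_i)$. The sparsity penalty accounts for two thirds of the limit. The noise terms in (3) show that $R$ accounts for at least, and hence exactly, the remaining third. ∎

## B Proof of Theorem 2

Multiplying every $b_i$ by $1_{\{\gamma\ne0\}}$ preserves a factorization. This proves the first claim.

For the second, let $s_k=\|g_k\|_1$ and define $y_i\in\mathbb R^q$ by $y_i(k)=\int b_i\operatorname{sign}g_k$. Disjointness gives $\operatorname{diag}(s)=\sum_ia_iy_i^\top$ and $|y_i|_1\le\|b_i\|_1$. For $0<p\le1$, the sum of the $p$th powers of the singular values is subadditive on matrices (McCarthy, 1967). Hence
$$\sum_ks_k^{2/3}\le\sum_i|y_i|_2^{2/3}\le\sum_i|y_i|_1^{2/3}\le\sum_i\|b_i\|_1^{2/3}.$$
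The coordinate factorization attains the left side, so every optimal factorization gives equality. Each nonzero $b_i$ therefore vanishes outside a single set $\{g_k\ne0\}$.

The norms $\|b_i\|_1$ belonging to a given $k$ sum to at least $s_k$. By strict subadditivity of $x^{2/3}$, there is exactly one such $i$. For this index, $a_i$ is the $k$th coordinate vector up to sign, and $b_i=\pm g_k$. ∎

## C Proof of Theorem 3

We compare $w$ with a lasso solution, bound their discrepancy using a comb, and show that only combs meet this bound. By (1) and (A3), $\ell\asymp1/m$ and $J\ell\to\infty$. For smooth positive $\gamma$, Sections C.1 and C.2 hold for every $\alpha>0$. We use the convention $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$.

### C.1 Reduction to a constrained problem

Let $h_n$ be the coefficients of $h(U)$ in the orthonormal Hermite basis. Then
$$\Psi(S)=\sum_{n\ge1}h_n^2\big(1-(1-S/\Sigma)^n\big).$$
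Thus $\Psi$ is increasing and concave, and Lemma A.1 gives $\Psi'(S)\to M$ as $S\to0$.

Every nonzero grid measure $v$ satisfies $S(v)\le\|v-\gamma\|_K^2+\sigma^2|v|_2^2$, with equality at $w$. Bounding $\Psi$ above by its tangent at $S(w)$ shows that $w$ minimizes
$$\|v-\gamma\|_K^2+2\tau|v|_1\tag{4}$$
over grid measures with $|v|_2=|w|_2$, where
$$2\tau=\frac{m^{-3/2}}{\Psi'(S(w))\,|w|_2}\asymp\ell .$$

Let $\Omega$ be the open set of points near which $\gamma$ is smooth and nonzero.

**Lemma C.1.** *For small $\tau$ there are functions $\nu$ and $p\in C^1$ with*
$$K*(\gamma-\nu)=\tau p,\qquad|p|\le1,\qquad p\nu=|\nu|\le|\gamma|,\qquad\|p''\|_\infty\le C/\tau .$$
*On each compact subset of $\Omega$, eventually $p=\operatorname{sign}\gamma$ and $\nu=\gamma-\tau\kappa^{2r}\operatorname{sign}\gamma$. In particular, $\nu\to\gamma$ in $L_2$.*

*Proof.* In case (i), take $p=1$ and $\nu=\gamma-\tau\kappa^{2r}$.

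In case (ii), let $\nu$ minimize (4) over all finite signed measures, with $|\cdot|_1$ the total variation. A minimizer exists by weak compactness. Optimality says that $p=K*(\gamma-\nu)/\tau$ satisfies $|p|\le1$, with $p=\pm1$ on the support of $\nu_\pm$. Since $r=1$,
$$\tau p''=\tau\kappa^2p-\gamma+\nu\tag{5}$$
as measures. In particular, $p$ is Lipschitz.

The next bound is of the type due to Lewy and Stampacchia (1970). For smooth $\varphi\ge0$, integration by parts gives
$$\int\varphi\,p_+^n\,dp''\le-\int\varphi'p_+^np'=\frac1{n+1}\int\varphi''p_+^{n+1}\longrightarrow0\qquad(n\to\infty).$$
So the restriction of $p''$ to $\{p=1\}$ is nonpositive, and (5) gives $0\le\nu\le\gamma$ there. Symmetrically, $\gamma\le\nu\le0$ on $\{p=-1\}$. Thus $\nu$ is a function with $|\nu|\le|\gamma|$, and (5) bounds $p''$.

Suppose that $\gamma\ge c>0$ on $[t-\epsilon,t+\epsilon]$ and $p(t)<1$. Wherever $p<1$ in this interval, we have $\nu\le0$, and so $p''\le-c/(2\tau)$ for small $\tau$. Move from $t$ in a direction in which the derivative of $p$ is nonpositive. Then $p$ stays below $1$ and falls by at least $c\epsilon^2/(4\tau)$. This contradicts $|p|\le1$ for small $\tau$. Negative $\gamma$ is treated in the same way. Equation (5) now gives the formula for $\nu$, and dominated convergence gives the last claim. ∎

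Expanding the square, (4) equals a constant plus
$$\mathcal E(v)=\|v-\nu\|_K^2+2\tau D(v),\qquad D(v)=|v|_1-\int p\,dv .$$
The functional $D$ is nonnegative and subadditive.

### C.2 A comb as competitor

**Lemma C.2.** *With $\zeta$ the Riemann zeta function,*
$$\mathcal E(w)\le(2\zeta(2r)+o(1))(\ell/2\pi)^{2r}\|\gamma\|_2^2 .$$

*Proof.* For $f\in C_c^\infty(0,1)$, let $C_xf=x\sum_nf(nx)\delta_{nx}$. We first show that, as $x\to0$,
$$\|C_xf-f\|_K^2=(2\zeta(2r)+o(1))(x/2\pi)^{2r}\|f\|_2^2 .\tag{6}$$
By Poisson summation, the $k$th Fourier coefficient of $C_xf-f$ is $\sum_{n\ne0}\hat f(k-n/x)$. The terms with $|k-n/x|>x^{-1/2}$ sum to less than any power of $x$, uniformly in $k$. They are negligible because $\sum_k\hat K(k)<\infty$.

At most one term remains for each $k$, and for it $\hat K(k)\sim(2\pi|n|/x)^{-2r}$ uniformly. Parseval's identity gives $\sum_k|\hat f(k-n/x)|^2=\|f\|_2^2$, which proves (6). The same proof applies to smooth periodic $f$, sampled over one period, when $x=1/J$.

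Fix $\epsilon>0$. Choose a smooth $0\le\chi\le1$, compactly supported in $\Omega\cap(0,1)$, with $(1+\epsilon)\|\chi\gamma\|_2^2>\|\gamma\|_2^2$. For $f=(1-\theta\chi)\nu$, there is a linear discretization $\Pi f$ on the grid such that, uniformly in $\theta\in[0,1]$,
$$|\Pi f|_2^2=O(1/J),\qquad\|\Pi f-f\|_K^2+\tau D(\Pi f)=O(J^{-2r}).\tag{7}$$

In case (i), take $\Pi=C_{1/J}$. Then $D(\Pi f)=0$, and (6) applies because $f$ is a bounded linear combination of fixed smooth functions.

In case (ii), move all mass to the nearest grid point. The periodic primitive of $\Pi f-f$ is $O(1/J)$, which bounds the $K$-norm. At almost every point where $f\ne0$, we have $p=\operatorname{sign}f$ and $p'=0$. Hence $D(\Pi f)\le\|f\|_1\|p''\|_\infty J^{-2}$. In both cases each weight is $O(1/J)$, so (7) holds.

Choose a multiple $x$ of $1/J$ with $x/\ell\to1+\epsilon$, and set
$$v_\theta=\theta\,C_x(\chi\nu)+\Pi\big((1-\theta\chi)\nu\big).$$
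Then $|v_0|_2^2=o(\ell)$ and $|v_1|_2^2\sim(1+\epsilon)\ell\|\chi\gamma\|_2^2$. So some $\theta$ gives $|v_\theta|_2=|w|_2$, and for it $\mathcal E(w)\le\mathcal E(v_\theta)$.

By Lemma C.1, $D(C_x(\chi\nu))=0$, and $\chi\nu-\chi\gamma$ is $\tau$ times a fixed smooth function. Apply (6), (7) and the triangle inequality, and then let $\epsilon\to0$. ∎

### C.3 Nearby atoms

For $0<\epsilon<1$, define the sum over ordered pairs
$$P_\epsilon=\sum_{0<|t_j-t_{j'}|\le(1-\epsilon)\ell}|w(j)||w(j')| .$$

**Lemma C.3.** *For each fixed $\epsilon$, $P_\epsilon=o(\ell)$.*

*Proof.* Put $\Delta=w-\nu$. Lemma C.2 gives
$$\|\Delta\|_K^2=O(\ell^{2r}),\qquad D(w)=O(\ell^{2\alpha})=o(\ell^{1/2}).$$
The last equality is where $\alpha>1/4$ is used. It follows that $\hat\Delta(k)\to0$ for each $k$, and that
$$\sum_k(1+\ell|k|)^{-2r}|\hat\Delta(k)|^2=O(1).\tag{8}$$

*Step 1: an auxiliary function.* Following the method of Cohn and Kumar (2007), for $s>0$ set
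$$\psi_s(x)=\frac{s^3}{(\cosh s-1)(s^2+4\pi^2x^2)}\Big(\frac{\sin\pi x}{\pi x}\Big)^2 .$$
This function is nonnegative, and positive on $(-1,1)$. Partial fractions give
$$(\cosh s-1)\psi_s(x)=s\Big(\frac{\sin\pi x}{\pi x}\Big)^2-\frac{2s(1-\cos2\pi x)}{s^2+4\pi^2x^2}.$$
The squared sinc function has Fourier transform $(1-|\xi|)_+$, and $2s/(s^2+4\pi^2x^2)$ has transform $e^{-s|\xi|}$. With $y=s(1-|\xi|)_+$, we obtain
$$\hat\psi_s(\xi)=e^{-s|\xi|}-\frac{\sinh y-y}{\cosh s-1}\le e^{-s|\xi|},\qquad\psi_s(0)-\hat\psi_s(0)=\frac2{e^s-1}.\tag{9}$$
Fix $s$ and let $G(t)=\sum_{n\in\mathbb Z}\psi_s((t+n)/\ell)$. On the circle, $G(t)\le C(1+|t|/\ell)^{-4}$ and $\hat G(k)=\ell\hat\psi_s(\ell k)$.

*Step 2: pairs of opposite sign are negligible.* Write $w=u+u'$, where $u'$ consists of the atoms with $p(t_j)\operatorname{sign}w(j)<1/2$. Then $|u'|_1\le2D(w)=o(\ell^{1/2})$. The bounds on $p$ and $p''$ give $\|p'\|_\infty=O(\ell^{-1/2})$. So atoms of $u$ with opposite signs are at distance at least $c\sqrt\ell$.

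Partition the circle into $\lceil1/\ell\rceil$ equal arcs $I$, and put $[v]^2=\sum_I|v|(I)^2$. Clearly $[u']=o(\ell^{1/2})$.

To bound $[u]$, take a smooth $\varphi\ge0$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\varphi_\ell=\varphi(\cdot/\ell)$. Since $u$ has one sign on every arc of length $4\ell$, we have $|u|(I)\le|\varphi_\ell*u(t)|$ for $t\in I$. Also,
$$\|\varphi_\ell*u\|_2\le\|\varphi_\ell*\nu\|_2+\|\varphi_\ell*\Delta\|_2+C\ell^{1/2}|u'|_1=O(\ell),$$
where (8) bounds the middle term. Integrating over the arcs gives $[u]^2=O(\ell)$.

The decay of $G$ and Cauchy–Schwarz bound the $G$-weighted sum over pairs involving $u'$ by $C[u']([u]+[u'])$. Opposite-sign pairs within $u$ are at least of order $\ell^{-1/2}$ arcs apart, so they contribute $o(1)[u]^2$. Therefore
$$\iint G(t-t')\,d|w|\,d|w|=\iint G(t-t')\,dw\,dw+o(\ell).\tag{10}$$

*Step 3: comparing the two sides.* Let $c_{s,\epsilon}=\min_{|x|\le1-\epsilon}\psi_s(x)>0$. Keeping only diagonal terms and nearby pairs, the left side of (10) is at least
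$$\psi_s(0)\,\ell\|\gamma\|_2^2+c_{s,\epsilon}P_\epsilon .$$
The integral on the right is $\ell\sum_k\hat\psi_s(\ell k)|\hat\nu(k)+\hat\Delta(k)|^2$.

In this sum, the term quadratic in $\hat\nu$ tends to $\hat\psi_s(0)\|\gamma\|_2^2$. By (8), the sequence $\hat\psi_s(\ell k)\hat\Delta(k)$ has bounded sum of squares, and it tends to zero coordinatewise. Since $\nu\to\gamma$ in $L_2$, the cross term tends to zero. Now (9) gives
$$W_J(s):=\sum_ke^{-s\ell|k|}|\hat\Delta(k)|^2\ge\frac{2\|\gamma\|_2^2}{e^s-1}+c_{s,\epsilon}\frac{P_\epsilon}\ell-o(1).\tag{11}$$

On the other hand, for each finite $s_0$,
$$\begin{aligned}\int_0^{s_0}\frac{s^{2r-1}}{\Gamma(2r)}W_J(s)\,ds&\le\sum_k\min\{C_{s_0},(\ell|k|)^{-2r}\}|\hat\Delta(k)|^2\\&\le(2\pi/\ell)^{2r}\|\Delta\|_K^2+o(1)\\&\le2\zeta(2r)\|\gamma\|_2^2+o(1).\end{aligned}$$
The second inequality uses $\hat\Delta(k)\to0$ for bounded $k$, and $\hat K(k)\sim(2\pi|k|)^{-2r}$ for large $k$. The third is Lemma C.2.

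The first term in (11) already exhausts this bound, because
$$\int_0^\infty\frac{s^{2r-1}}{\Gamma(2r)}\frac{ds}{e^s-1}=\zeta(2r).$$
If $P_\epsilon/\ell$ stayed above a positive constant along a subsequence, Fatou's lemma applied to $W_J\ge0$, followed by $s_0\to\infty$, would give a contradiction. ∎

### C.4 Extracting the comb

Choose $\epsilon=\epsilon_J\to0$ slowly enough that $P_\epsilon=o(\ell)$. Let $n_j$ be the total absolute mass of the other atoms within distance $(1-\epsilon)\ell$ of $t_j$, and define
$$T=\{t_j:|w(j)|>n_j\}.$$
The points of $T$ are more than $(1-\epsilon)\ell$ apart, since two closer points would each outweigh the other.

Let $v$ be the restriction of $w$ to the complement of $T$. There, $w(j)^2\le|w(j)|n_j$, so $|v|_2^2\le P_\epsilon=o(\ell)$. Partitioning the circle into $\lceil2/\ell\rceil$ equal arcs gives $\sum_I|v|(I)^2\le2P_\epsilon$. By Cauchy–Schwarz, $|v|_1=o(1)$.

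Since $w\to\gamma$ weakly and $|w|_1\to\|\gamma\|_1$, also $|w|\to|\gamma|$ weakly. Hence $\int f\,dw\to\int f\gamma$ for every bounded $f$ with finitely many discontinuities. In particular, $\sum_Tw(j)\gamma(t_j)\to\|\gamma\|_2^2$.

Separation and Riemann integrability give $\ell\sum_T\gamma(t_j)^2\le\|\gamma\|_2^2+o(1)$. Expanding the square,
$$\sum_{t_j\in T}\big(w(j)-\ell\gamma(t_j)\big)^2\le\ell\|\gamma\|_2^2\,(1-2+1)+o(\ell)=o(\ell).$$
As $\#T=O(1/\ell)$, the corresponding sum of absolute values is $o(1)$. This proves both bounds on $w^{\rm rem}$.

Finally, for an arc $I$ as in the theorem, taking $f=1_I/\gamma$ gives $\ell\,\#(T\cap I)\to|I|$. The gaps in $I$ thus have mean $(1+o(1))\ell$ and minimum at least $(1-o(1))\ell$, which proves the last assertion. ∎

## D Proof of Theorem 4

Here $p=1$, so $D(v)=2|v_-|_1$. Put $z=|w|_2/\sqrt2\asymp\ell^{1/2}$.

Compare $w$ with $\Pi\nu+z'(\delta_{t_1}-\delta_{t_2})$, where $z'>0$ is chosen to match $|w|_2$. By (7), $z'\sim z$. The squared $K$-distance of this competitor from $\nu$ is $O(J^{-2r}+\ell J^{-2\alpha})$, which is $o(\ell^2)$ by (A3). Its negative mass is at most $z'$. Thus
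$$\|w-\nu\|_K^2+4\tau|w_-|_1\le(4+o(1))\tau z .$$
In particular, $|w_-|_1\le(1+o(1))z$ and $\|w-\nu\|_K^2=O(\ell^{3/2})$.

Since $\alpha<1/4$, we can choose $\rho=\ell^{1+\epsilon}$ with $\epsilon>0$ and $2\alpha(1+\epsilon)<1/2$. On the circle, $e^{-|t|/\rho}$ has Fourier coefficients
$$\frac{2\rho\,\big(1-(-1)^ke^{-1/(2\rho)}\big)}{1+4\pi^2\rho^2k^2}.$$
They are positive and at most $C\min\{\rho,\rho^{-2\alpha}\hat K(k)\}$. So $\|v\|_*^2=\iint e^{-|t-t'|/\rho}\,dv\,dv$ defines an inner product norm, and
$$\|w\|_*\le\|\nu\|_*+\|w-\nu\|_*\le C\rho^{1/2}+C\rho^{-\alpha}\ell^{3/4}=o(z).$$

For a nonnegative grid measure, $|v|_2\le\|v\|_*\le|v|_1$. Hence
$$|w_+|_2\le\|w_+\|_*\le|w_-|_1+o(z)\le(1+o(1))z,\qquad|w_-|_2\le|w_-|_1 .$$
Because $|w_+|_2^2+|w_-|_2^2=2z^2$, all these quantities are asymptotic to $z$. The inequality $|v|_\infty\ge|v|_2^2/|v|_1$ shows that $w_-$ has an atom of size $(1+o(1))z$, say at $t^-$. Therefore $|w_--z\delta_{t^-}|_1=o(z)$, and so $\|w_+-z\delta_{t^-}\|_*=o(z)$.

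Put $y(j)=w_+(j)e^{-|t_j-t^-|/\rho}$. Taking the inner product with $\delta_{t^-}$ gives $|y|_1\sim z$. The triangle inequality for distances gives
$$|y|_1^2-|y|_2^2\le\|w_+\|_*^2-|w_+|_2^2=o(z^2).$$
So $y$ also has an entry asymptotic to $z$, at some grid point $t^+$. Since $|w_+|_2\sim z$, we conclude that $|w_+-z\delta_{t^+}|_2=o(z)$ and $|t^+-t^-|=o(\rho)=o(\ell)$. ∎
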